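# Recursively-Constrained POMDPs with Many Costs: Tight Bounds for Additive Approximation under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A Recursively-Constrained POMDP (RC-POMDP) requires $n$ expected-cost budgets to hold at every reachable history of length less than $k$. Ho et al. introduced the model and gave an algorithm for $n=1$ and $k=\infty$, leaving vector costs and finite $k$ open. We determine how efficient an extension to these cases can be. Let one-step rewards and costs lie in $[0,1]$, let $H=1/(1-\gamma)$, and allow an additive error $\epsilon H$ in the reward and in each budget. When each observation is compatible with a bounded number of states and $H/\epsilon$ is polynomial in the input length $L$, we give a deterministic planner with running time $L^{O(\min\{k,\ \epsilon^{-2}\log(n/\epsilon)\})}$. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to an absolute constant factor. This holds for every sufficiently small fixed $\epsilon$ and every sufficiently large fixed $k$, including $k=\infty$, even with full observability. Without any hypothesis, we also show that finite-state controllers can need $L^{\Omega(\min\{k,\ \epsilon^{-2}\log L\})}$ nodes in the same range of $\epsilon$ and $k$.

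## 1 Introduction

A Constrained POMDP (C-POMDP) limits expected costs as seen from the initial belief. Ho et al. [2024] observed that its optimal policies may knowingly overspend after some observations. Their remedy, the RC-POMDP, imposes the budget again at later histories. They showed that, when it is imposed at all histories, deterministic policies suffice and Bellman's principle holds on pairs of a belief and a remaining budget. Their algorithm, ARCS, searches a tree of such pairs.

The model allows $n$ costs and any admissibility horizon $k$, where $k=1$ is the C-POMDP. ARCS treats one cost and $k=\infty$, and its authors leave the other cases for future work. The following example shows why having many costs changes the problem.

**Example 1 (Wear Budgets).** *A maintenance robot has $n$ parts, each with its own wear budget. It chooses its morning jobs freely. At noon, a random work order restricts the jobs available in the afternoon. A C-POMDP averages wear over the work orders, and a linear program solves it. An RC-POMDP requires the morning's wear to leave room for every possible order. The robot's position at noon may reveal nothing about the morning, while its wear vector records a great deal.*

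In this paper, we measure how much the budget vector can record when each coordinate is enforced only approximately. With input length $L$ and tolerance $\epsilon H$, it can hold about $\epsilon^{-2}\log n\cdot\log L$ bits, and a recursive constraint can read back any one of them. This gives lower bounds on time and on memory. In the other direction, about $\epsilon^{-2}\log n$ sampled state-action pairs summarize the budget well enough for planning. Although sampling can fail, we obtain a policy that stays within the tolerance at every constrained history.

Our contributions are:

1. lower bounds on planning time under ETH, for small fixed $\epsilon$ and for both large finite $k$ and $k=\infty$ (Theorem 1);
2. an unconditional lower bound on the size of policy trees and finite-state controllers (Theorem 2);
3. a planner for all $n$ and $k$, which matches the time lower bounds when beliefs have bounded support and $H$ is polynomial in $L$ (Theorem 3).

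For example, take full observability, polynomial $H$ and a small fixed $\epsilon$. Then $k=1$ takes polynomial time, whereas under ETH the complexity of $k=\infty$ is $L^{\Theta(\epsilon^{-2}\log L)}$.

**Related Work.** With full observability and $k=\infty$, recursive constraints coincide with the anytime constraints of McMahan and Zhu [2024] for nonnegative costs. Theirs is the closest earlier work. They prove that exact feasibility is NP-hard with two costs. They also round the cumulative cost to a grid, which gives optimal reward with an additive budget violation, in time exponential in $n$. McMahan [2025] obtains such guarantees for a broad class of constraints, in polynomial time when their number is constant. Grids remain preferable for small $n$. For large $n$, we reduce the exponent from order $n$ to order $\epsilon^{-2}\log(n/\epsilon)$, at the price of an additive loss in reward, and show that this order is optimal. Gan and Mandal [2026] give a polynomial-time scheme for a different history-wise constraint on a scalar cost.

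Enumerating samples of size $\epsilon^{-2}\log n$ goes back to Althöfer [1994] and Lipton et al. [2003]. Our sample must be maintained online, and we use a weighted form of reservoir sampling [Vitter, 1985]. Ben-Eliezer and Yogev [2020] proved that a reservoir of this size withstands an adaptive adversary, and Lemma 3 is a version of their concentration result. We derandomize with pessimistic estimators [Raghavan, 1988]. Deterministic streaming samples are also known [Bagchi et al., 2007], but their space bounds grow with the stream length, which would put the horizon in our exponent.

Quasi-polynomial lower bounds under ETH are known for free games [Aaronson et al., 2014] and for best Nash equilibria [Braverman et al., 2015]. Those proofs use probabilistically checkable proofs and lose lower-order factors in the exponent. We avoid such losses by using the worst observation as a challenger. Checking encoded messages through interaction is familiar from debate systems [Condon et al., 1995] and interactive oracle proofs [Ben-Sasson et al., 2017]. Turning a Hamming gap into a square-root gap in one coordinate follows an idea of Charikar et al. [2011].

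## 2 Recursively-Constrained POMDPs

**Definition 1 (Model).** A model is a tuple $\mathcal M=(S,A,O,T,Z,R,C,\gamma,b_0,\hat c)$. The sets $S,A,O$ of states, actions and observations are finite. $T(s,a,s')$ and $Z(s',a,o)$ are transition and observation probabilities. The reward is $R:S\times A\to[0,1]$ and the cost is $C:S\times A\to[0,1]^n$. The discount factor is $\gamma\in(0,1)$, the initial belief is $b_0$, and the budget is $\hat c\in\mathbb R^n_{\ge0}$.

All data are rational and listed explicitly, in $L$ bits in total. We write
$$H=\frac1{1-\gamma},\qquad N=\max\{2,|S||A||O|\},\qquad m=\max_{a,o}\,\bigl|\{s:Z(s,a,o)>0\}\bigr|.$$
Every belief after the first step has at most $m$ states in its support. Full observability gives $m=1$. Vector inequalities are componentwise, a scalar added to a vector is added to each component, and $\log$ has base 2.

A policy $\pi$ maps each history $h_t=(a_0,o_0,\dots,a_{t-1},o_{t-1})$ to a distribution over actions. A history is *reachable* under $\pi$ if it has positive probability, and *possible* if it is reachable under some policy. Let $b_t$ be the belief at $h_t$, and extend $R$ and $C$ linearly to beliefs. The expected discounted reward and cost from $h_t$ onward are $V_R^\pi(h_t)$ and $V_C^\pi(h_t)$. The cost already spent is
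$$W(h_t)=\sum_{\tau<t}\gamma^\tau C(b_\tau,a_\tau).$$

**Definition 2 (Admissibility with Slack).** Let $k\in\{1,2,\dots\}\cup\{\infty\}$. A policy $\pi$ is *$k$-admissible with slack $\delta$* if
$$W(h_t)+\gamma^tV_C^\pi(h_t)\le\hat c+\delta \tag{1}$$
for all $t<k$ and all $h_t$ reachable under $\pi$. For $\delta=0$, we call it *$k$-admissible*, as in Ho et al. [2024].

**Problem 1 ($(k,\epsilon)$-Planning).** Given a model and $\epsilon\in(0,1/2]$, return a policy $\pi$ that is $k$-admissible with slack $\epsilon H$ and satisfies
$$V_R^\pi(h_0)\ge V_R^{\pi'}(h_0)-\epsilon H\quad\text{for every $k$-admissible }\pi'.$$
If no $k$-admissible policy exists, the answer "infeasible" is also allowed.

The policy may be represented implicitly. A planner's running time is its preprocessing time plus the largest time needed to produce the action distribution at one step.

**Remark 1.** A planner that meets the budget exactly and has the same reward guarantee also solves Problem 1. Our lower bounds therefore cover extensions of ARCS that retain its soundness guarantee.

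## 3 Theoretical Analysis of Many Costs

ETH [Impagliazzo and Paturi, 2001] states that, for some $c_0>0$, no deterministic algorithm decides 3-SAT on $v$ variables in time $O(2^{c_0v})$.

**Theorem 1 (Planning Time).** *Assume ETH. There are constants $c>0$ and $k_0$ such that the following hold for every fixed rational $\epsilon\in(0,1/3000]$.*

*(a) For every fixed integer $k\ge k_0$, no deterministic $(k,\epsilon)$-planner runs in time $O(L^{ck})$.*

*(b) No deterministic $(\infty,\epsilon)$-planner runs in time $O(L^{c\,\epsilon^{-2}\log L})$.*

*(c) No deterministic $(\infty,\epsilon)$-planner runs in time $O(L^{c\,\epsilon^{-2}\log(n/\epsilon)})$, even when $n\le(\log L)^{10}$.*

*All three statements hold for fully observable models that have $H\le L$ and a policy of zero cost. The planner may return a randomized policy.*

Proofs of all results are in the Appendix. In the reduction, the agent writes an encoded truth assignment into its budget vector. An observation then names a clause, and the agent must replay a part of the encoding that satisfies it. An accurate replay cancels what was written. A false one leaves a large excess in some cost.

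**Encoding an Assignment.** For each $\nu\ge1$, fix a code $\mathrm{Enc}_\nu:\{0,1\}^\nu\to\{0,1\}^{8\nu}$ with pairwise Hamming distances at least $2\nu$. A ball of radius $2\nu$ has at most $2^{7\nu}$ points, by the entropy bound, so greedy selection builds such a code in time $2^{O(\nu)}$. Let $\mathrm{Dec}_\nu(z)$ be the message whose codeword is nearest to $z$, with ties broken lexicographically. For every word $z$, the triangle inequality gives
$$u\ne\mathrm{Dec}_\nu(z)\quad\Longrightarrow\quad\mathrm{dist}(\mathrm{Enc}_\nu(u),z)\ge\nu. \tag{2}$$

Fix positive integers $q,r,w$ with $w>\max\{q,r\}$. Arrange $qrw$ Boolean variables as $w$ matrices $\alpha^1,\dots,\alpha^w\in\{0,1\}^{q\times r}$. The *encoding* of such a matrix applies $\mathrm{Enc}_r$ to every row and then $\mathrm{Enc}_q$ to every column. It is an $8q\times8r$ matrix with $B=64qr$ cells.

**Comparing Two Matrices.** The next lemma supplies the cost coordinates. Their number grows only polynomially with $q$, which is the source of the factor $\epsilon^{-2}$.

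**Lemma 1.** *There is a set $\mathcal G=-\mathcal G\subseteq\{\pm1\}^{8q\times8r}$ of size at most $(16q)^42^{8r}$, computable in time polynomial in this bound, with the following property. If $\Delta\in\{-1,0,1\}^{8q\times8r}$ has at least $r'$ columns with at least $q'$ nonzero entries each, then*
$$\|\Delta\|_{\mathcal G}:=\max_{g\in\mathcal G}\langle g,\Delta\rangle\ge r'\sqrt{q'/3}.$$

**The Model.** Let $\varphi$ be a nonempty 3-CNF formula on these variables, without repeated or empty clauses. The model $\mathcal M_\varphi$ is fully observable. Its action set is $\{0,1\}^w$, and it has one cost for each pair $(\ell,g)\in\{1,\dots,w\}\times\mathcal G$. Set
$$\gamma=1-\frac1{6B},\qquad H=6B,\qquad \hat c=(B/2,\dots,B/2).$$
To *charge* an amount at step $t$ means to incur $\gamma^{-t}$ times that amount as cost. Unspecified charges are zero. Where the agent has a list of options, a fixed surjection maps actions to options.

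1. **Start.** The agent quits or enters. Quitting gives zero reward and cost forever. Entering gives reward 1 at this step and at every later step.
2. **Write.** There is one step for each cell $p$ of an $8q\times8r$ matrix. The action is read as $(X^1_p,\dots,X^w_p)$. Each cost $(\ell,g)$ is charged $(1+g_pX^\ell_p)/4$. The last transition of this phase draws a clause uniformly at random.
3. **Claim.** In one step, the agent chooses a literal of that clause, say on the variable $\alpha^\ell_{ij}$, and a row $u\in\{0,1\}^r$ whose bit $u_j$ makes the literal true.
4. **Replay.** For each $j'=1,\dots,8r$, the agent uses one step to choose $y\in\{0,1\}^q$ with $y_i=\mathrm{Enc}_r(u)_{j'}$. Column $j'$ of a matrix $Y$ is set to $\mathrm{Enc}_q(y)$. The next $8q$ steps visit the cells $p$ of that column. For the chosen $\ell$ and every $g$, they charge $(1-g_pY_p)/4$ to cost $(\ell,g)$.

The process then enters an absorbing state with zero cost. A state stores the step number and, when needed, the clause or the tuple $(\ell,i,u,y)$. It does not store the matrices $X^\ell$. For the chosen $\ell$, the total discounted cost in coordinate $(\ell,g)$ is
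$$\frac B2+\frac14\langle g,X^\ell-Y\rangle. \tag{3}$$
In every other coordinate, it is at most $B/2$.

**Proposition 1.** *There is an absolute constant $c_1$ such that $\mathcal M_\varphi$ is a valid model, can be built in time $2^{c_1w}$, and has $2^w\le L\le2^{c_1w}$. Suppose that*
$$k>192qr\qquad\text{and}\qquad\epsilon\le\frac1{3000\sqrt q}. \tag{4}$$
*If $\varphi$ is satisfiable, an $\infty$-admissible policy earns reward $H$. Otherwise, every policy that is $k$-admissible with slack $\epsilon H$ quits with probability one.*

**Remark 2.** In the instances used for Theorem 1(b), the slack is $\Theta(\sqrt{H\log n})$ and the lower bound is $L^{\Omega(H)}$. All costs occur in the first $H/2$ steps, so the full search tree has size $L^{O(H)}$. Even at this slack, a planner can improve on exhaustive search only by a constant factor in the exponent.

**Size of Policy Representations.** Ho et al. suggest finite-state controllers as a more compact alternative to policy trees. We allow a controller to draw its action and its next node at random, as a function of its current node and the observed state. In a fully observable model, a policy tree with a belief-based fallback policy, as returned by ARCS, is a controller with one extra node. For $k=1$, one node suffices for optimality whenever the model is feasible [Altman, 1999].

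**Theorem 2 (Controller Size).** *There is an absolute constant $c'>0$ such that, for every $\epsilon\in(0,1/3000]$ and every $k\ge193$, including $k=\infty$, there are arbitrarily large fully observable models with two actions and the following properties. An $\infty$-admissible policy earns reward $H$. Every controller that earns positive reward and is $k$-admissible with slack $\epsilon H$ has at least*
$$L^{c'\min\{k,\ \epsilon^{-2}\log L\}}$$
*nodes.*

Here the environment does the writing, and the agent has to remember enough to replay.

## 4 Dynamic Programming for Many Costs

We now give a planner that matches Theorem 1. By decreasing $\epsilon$ by at most a factor of two, we may assume that $1/\epsilon$ is an integer. Set
$$\xi=\frac\epsilon6,\quad D=\lceil H\rceil\lceil\log(1/\xi)\rceil,\quad K=\min\{k-1,D\},\quad\omega_t=(1-\gamma)\gamma^t,\quad\theta=\frac{\hat c}H+\xi.$$
Then $\gamma^D\le\xi$. From depth $D$ onward, the policy repeats an arbitrary action. Algorithm 1 gives an outline, and its parts are defined below.

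> **Algorithm 1: Planning with a Sampled Budget**
>
> 1. Build the graph of rounded beliefs to depth $D$.
> 2. Set $M=4\xi^{-2}\lceil\log(12n/\xi)\rceil$.
> 3. If $k\le M$, search all histories to depth $K$, solve a linear program at each leaf, and return the result.
> 4. Otherwise, compute the tables $\rho$ and $U$ by Eqs. (6)–(7).
> 5. If $\rho(x_0,\sigma_0)>1/3$, return "infeasible".
> 6. Return the policy described under **Execution**.

**Belief Representation.** Let $P_{a,o}(s,s')=T(s,a,s')Z(s',a,o)$ and $\eta=\xi/(2D^2)$. We attach a row vector $\tilde\psi_h$ to every possible history of length at most $D$. Start with $\tilde\psi_{h_0}=b_0$. Obtain $\tilde\psi_{hao}$ from $\tilde\psi_hP_{a,o}$ by rounding each positive entry down to an integer power of $1+\eta$. This preserves supports, so no rare observation is lost.

The *node* of a history $h$ of length $t$ is $x=(t,\tilde\psi_h)$, with belief $\beta_x=\tilde\psi_h/\|\tilde\psi_h\|_1$. The root is $x_0$. In the *rounded model*, action $a$ at $x$ gives reward $\omega_tR(\beta_x,a)$ and cost $\omega_tC(\beta_x,a)$. Observation $o$ has probability $\tilde P(o\mid x,a)=\|\beta_xP_{a,o}\|_1$ and leads to a node $x^{a,o}$. Sums and maxima over $o$ range over observations of positive probability.

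Let $\tilde W(h)$ be the cost accumulated along $h$ in the rounded model. Let $J_R^\pi(h)$ and $J_C^\pi(h)$ be its expected reward and cost from $h$ to depth $D$. We say that $\pi$ *respects* a vector $z$ if
$$\tilde W(h)+J_C^\pi(h)\le z\quad\text{for every $h$ of length $K$ reachable under }\pi.$$

**Lemma 2 (Rounding).** *The rounded model can be built in time $(LH/\epsilon)^{O(m)}$. For every policy $\pi$:*

*(i) $|J_R^\pi(h_0)-V_R^\pi(h_0)/H|\le2\xi$;*

*(ii) if $\pi$ is $k$-admissible, it respects $\theta$;*

*(iii) if $\pi$ respects $\theta+2\xi$, it is $k$-admissible with slack $\epsilon H$.*

Beyond depth $K$, only a constraint in expectation remains. For a node $x$ at depth $K$, let $\mathrm{LP}(x,z)$ be the problem of maximizing expected reward from $x$ subject to expected cost at most $z$. This is a finite-horizon constrained MDP. The linear program over occupation measures decides its feasibility and finds a policy that is optimal among all history-dependent randomized policies, in polynomial time [Altman, 1999]. If $K=D$, the problem is feasible exactly when $z\ge0$, and then has value zero.

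**Sampling.** A *sketch* is a list $\sigma=(\sigma^1,\dots,\sigma^M)\in(S\times A)^M$. With $\Omega_t=1-\gamma^t$, it gives the following estimate of the cost spent by depth $t$:
$$\widehat W_t(\sigma)=\frac{\Omega_t}M\sum_{j=1}^MC(\sigma^j).$$
The initial sketch $\sigma_0$ is arbitrary. After action $a$ at a node $x$ of depth $t$, a random successor $\sigma'$ is formed as follows. Independently for each entry, with probability $\omega_t/\Omega_{t+1}$, replace it by $(s,a)$ for a fresh sample $s\sim\beta_x$. We write $\mathbb E_{\sigma'}$ for expectation over this update. The planner computes these expectations exactly.

For $h$ of length $t$, let $\mathrm{err}(h,\sigma)=\widehat W_t(\sigma)-\tilde W(h)$. With $\lambda=\xi M/2$, define
$$\Phi(h,\sigma)=2\exp\Bigl(-\lambda\xi+\frac{\lambda^2\gamma^t}M\Bigr)\sum_{i=1}^n\cosh\bigl(\lambda\,\mathrm{err}_i(h,\sigma)\bigr). \tag{5}$$

**Lemma 3 (Sampling Error).** *The function $\Phi$ has three properties:*

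*(i) $\Phi(h_0,\sigma_0)\le\xi/6$;*

*(ii) if $\Phi(h,\sigma)<1$, then $\|\mathrm{err}(h,\sigma)\|_\infty<\xi$;*

*(iii) $\mathbb E_{\sigma'}\Phi(hao,\sigma')\le\Phi(h,\sigma)$ for every possible history $hao$ and every $\sigma$.*

**Backup.** We compute two tables indexed by a node and a sketch. The table $\rho$ is the smallest probability that the sketch reports a violation when observations are chosen adversarially. The table $U$ is the best expected reward from actions that keep this probability low.

At depth $K$, solve $\mathrm{LP}(x,\theta+\xi-\widehat W_K(\sigma))$. If it is feasible, set $\rho(x,\sigma)=0$ and let $U(x,\sigma)$ be its value. Otherwise, set $\rho(x,\sigma)=1$ and $U(x,\sigma)=0$. At depth $t<K$, set
$$Q_\rho(x,\sigma,a)=\max_o\mathbb E_{\sigma'}\rho(x^{a,o},\sigma'),\qquad\rho(x,\sigma)=\min_aQ_\rho(x,\sigma,a), \tag{6}$$
$$U(x,\sigma)=\max_{a:\,Q_\rho(x,\sigma,a)\le1/3}\Bigl[\omega_tR(\beta_x,a)+\sum_o\tilde P(o\mid x,a)\,\mathbb E_{\sigma'}U(x^{a,o},\sigma')\Bigr]. \tag{7}$$
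An empty maximum is zero. Since the weights $\omega_t$ sum to at most one, $0\le U\le1$. Also, $U>0$ implies $\rho\le1/3$.

**Execution.** The policy tracks its node, a sketch, and the exact vector $\tilde W(h)$. It can therefore compute a rational $\bar\Phi$ with $\Phi\le\bar\Phi\le\Phi+\zeta$, where $\zeta=\xi/(3D)$. It uses $\bar\Phi$ to choose each new sketch deterministically. Below, $h'$ and $x'$ are the history and node after the next observation. The policy starts in reward mode.

- *Reward mode.* Play a maximizer of Eq. (7). Then maximize $U(x',\sigma')-3\bar\Phi(h',\sigma')$ over all sketches. If the maximum is positive, adopt a maximizer and stay in reward mode. Otherwise, adopt a minimizer of $\rho(x',\sigma')+\bar\Phi(h',\sigma')$ and switch permanently to safety mode.
- *Safety mode.* Play an action minimizing $Q_\rho$. Then adopt a minimizer of $\rho(x',\sigma')+\bar\Phi(h',\sigma')$.

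At depth $K$, the policy follows the solution of the linear program for its current node and sketch.

### 4.1 Algorithm Analysis

The next lemma shows that the tables account for every policy that respects $\theta$.

**Lemma 4 (Table Bounds).** *Suppose $\pi'$ respects $\theta$. Let $h$ be reachable under $\pi'$, with length at most $K$ and node $x$. For every sketch $\sigma$,*
$$\rho(x,\sigma)\le\Phi(h,\sigma)\qquad\text{and}\qquad U(x,\sigma)\ge J_R^{\pi'}(h)-3\Phi(h,\sigma).$$

Conversely, execution turns the tables into a guarantee at every reachable history.

**Lemma 5 (Execution).** *If $\rho(x_0,\sigma_0)\le1/3$, the executed policy $\pi$ is well defined, respects $\theta+2\xi$, and satisfies*
$$J_R^\pi(h_0)\ge U(x_0,\sigma_0)-3\Phi(h_0,\sigma_0)-\xi.$$

**Theorem 3 (Upper Bound).** *For every model, every $k$ and every $\epsilon\in(0,1/2]$, Algorithm 1 solves Problem 1 deterministically in time*
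$$(LH/\epsilon)^{O(m)}\cdot N^{O(\min\{k,\ \epsilon^{-2}\log(n/\epsilon)\})}.$$
*For $k=\infty$, the returned policy is deterministic.*

For bounded $m$ and polynomial $H/\epsilon$, this is $L^{O(\min\{k,\ \epsilon^{-2}\log(n/\epsilon)\})}$. It matches each part of Theorem 1 up to an absolute constant factor in the exponent.

## 5 Conclusion and Future Work

We studied the two extensions of ARCS left open by Ho et al., vector costs and a finite admissibility horizon. For additive approximation with bounded belief support and polynomial $H$, the exponent of the running time is at most linear in $k$ and at most of order $\epsilon^{-2}\log(n/\epsilon)$. Under ETH, neither bound can be improved for small fixed $\epsilon$. Finite-state controllers face a corresponding obstacle unconditionally.

These are worst-case results. The constants are not optimized, and we have not evaluated the planner experimentally. We do not claim that the dependence on $m$ is optimal, or that the exponent is optimal when $\epsilon$ is polynomially small. Our policy also stores the exact spent-cost vector during execution. Whether a controller of the size in Theorem 2 always suffices, up to a constant in the exponent and a factor polynomial in $H$, remains open.

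## Appendix

### A Proof of Lemma 1

Take a field of characteristic two whose order lies in $[8q,16q)$. Evaluate a uniformly random polynomial of degree at most three at $8q$ distinct points. Keep one fixed bit of each value and convert it to a sign. This gives a random $f\in\{\pm1\}^{8q}$ with uniform, four-wise independent entries and at most $(16q)^4$ outcomes. Let $\mathcal G$ consist of all matrices $f\chi^{\top}$, where $f$ is an outcome and $\chi\in\{\pm1\}^{8r}$.

We use the fourth moment method [Berger, 1997]. Let $z\in\{-1,0,1\}^{8q}$ have $\mu\ge1$ nonzero entries, and put $F=\langle f,z\rangle$. Then $\mathbb EF^2=\mu$ and $\mathbb EF^4\le3\mu^2$. Hölder's inequality gives $\mathbb EF^2\le(\mathbb E|F|)^{2/3}(\mathbb EF^4)^{1/3}$, so $\mathbb E|F|\ge\sqrt{\mu/3}$.

Choosing the best sign $\chi_j$ for each column $\Delta_j$, we obtain
$$\|\Delta\|_{\mathcal G}=\max_f\sum_j|\langle f,\Delta_j\rangle|\ge\sum_j\mathbb E|\langle f,\Delta_j\rangle|\ge r'\sqrt{q'/3}.\qquad\blacksquare$$

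### B Proof of Proposition 1

*Validity and size.* The four phases take $2B+8r+2\le3B$ steps. For $t\le3B$, we have $\gamma^t\ge1-t/(6B)\ge1/2$. Charges lie in $[0,1/2]$, so costs lie in $[0,1]$.

The claim step has at most $3\cdot2^{r-1}$ options, and a replay choice has $2^{q-1}$. Both numbers are at most $2^w$, so the required surjections exist.

Since $q,r<w$, there are $\mathrm{poly}(w)$ clauses and at most $\mathrm{poly}(w)2^{q+r}$ states. The number of costs satisfies
$$n\le w(16q)^42^{8r}. \tag{8}$$
Every number in the model has $\mathrm{poly}(w)$ bits. The model can therefore be built in time $2^{O(w)}$. It has $2^w$ actions, so $L\ge2^w$.

*Satisfiable case.* The agent enters and writes the encodings of a satisfying assignment $\alpha^1,\dots,\alpha^w$. It chooses a true literal of the drawn clause and lets $u$ be row $i$ of $\alpha^\ell$. For each $j'$, it lets $y$ be column $j'$ of the matrix obtained by encoding the rows of $\alpha^\ell$. These choices are legal and give $Y=X^\ell$. By Eq. (3), the total cost is at most $\hat c$ on every trajectory. Hence Eq. (1) holds with $\delta=0$ at every reachable history, and the reward is $H$.

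*Unsatisfiable case.* Suppose a policy enters with positive probability. Fix matrices $X^1,\dots,X^w$ that it writes with positive probability. They need not be valid encodings. For each $\ell$, apply $\mathrm{Dec}_q$ to the columns of $X^\ell$ to obtain $\Gamma^\ell\in\{0,1\}^{q\times8r}$. Then apply $\mathrm{Dec}_r$ to the rows of $\Gamma^\ell$ to obtain $\alpha^\ell$.

This assignment falsifies some clause, and that clause is drawn with positive probability. Fix any reachable continuation to step $3B$, with claim $(\ell,i,j,u)$ and replay $Y$.

The claimed literal is false under $\alpha$, so $u_j\ne\alpha^\ell_{ij}$. By Eq. (2), $\mathrm{Enc}_r(u)$ differs from row $i$ of $\Gamma^\ell$ in at least $r$ positions $j'$. At each such position, the chosen $y$ has $y_i\ne\Gamma^\ell_{ij'}$. Thus $y$ is not the decoding of column $j'$ of $X^\ell$. By Eq. (2) again, $X^\ell$ and $Y$ differ in at least $q$ entries of that column.

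Lemma 1 gives $\|X^\ell-Y\|_{\mathcal G}\ge r\sqrt{q/3}$. By Eq. (3), some coordinate of $W(h_{3B})$ exceeds its budget by at least
$$\frac{r\sqrt q}{4\sqrt3}>\frac{r\sqrt q}7>\frac{384qr}{3000\sqrt q}\ge\epsilon H. \tag{9}$$
Since $3B=192qr<k$, this violates Eq. (1) with $\delta=\epsilon H$. $\blacksquare$

### C Proof of Theorem 1

Let $\varphi$ have $v$ variables, where $v$ is large in terms of $\epsilon$ and, in part (a), of $k$. Put $q_\epsilon=\lfloor(3000\epsilon)^{-2}\rfloor\ge1$, so that $\epsilon^{-2}\le2\cdot10^7q_\epsilon$. Write the running time to be excluded as $O(L^{c\kappa})$, and choose the parameters as follows.

| Part | $\kappa$ | $q$ | $r$ | $w$ |
|---|---|---|---|---|
| (a) | $k$ | $1$ | $\lfloor(k-1)/192\rfloor$ | $\lceil v/r\rceil$ |
| (b) | $\epsilon^{-2}\log L$ | $q_\epsilon$ | $\lceil\sqrt{v/q}\rceil$ | $r+1$ |
| (c) | $\epsilon^{-2}\log(n/\epsilon)$ | $q_\epsilon$ | $\lceil\log v\rceil$ | $\lceil v/(qr)\rceil$ |

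Take $k_0\ge193$. In each case, Eq. (4) holds. For large $v$, we also have $w>\max\{q,r\}$, $v\le qrw\le2v$, and $H\le2^w\le L$. Add unused variables to reach $qrw$.

In each case, $\kappa\le c_2qr$ for an absolute constant $c_2$:

- In (a), $k\le192(r+1)\le384r$.
- In (b), $\log L\le c_1w\le2c_1r$.
- In (c), Eq. (8) gives $n\le w(16q)^4(2v)^8\le w^{10}$ for large $v$. Hence $n\le(\log L)^{10}$ and $\log(n/\epsilon)\le11r$.

Run the planner on $\mathcal M_\varphi$ and compute its first action distribution. Quitting is admissible, so the planner must return a policy. By Proposition 1, this policy enters with probability at least $1-\epsilon$ if $\varphi$ is satisfiable, and with probability zero otherwise. This decides $\varphi$.

With $c=c_0/(2c_1c_2)$, the planner takes time
$$O(L^{c\kappa})\le O(2^{cc_1c_2qrw})\le O(2^{c_0v}).$$
Building the model takes time $2^{c_1w}\le2^{2c_1v/(qr)}$, which is at most $2^{c_0v}$ once $qr\ge2c_1/c_0$. This holds for large $v$ in (b) and (c), and for a suitable $k_0$ in (a). Each case therefore contradicts ETH. $\blacksquare$

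### D Proof of Theorem 2

Keep the discount factor, budgets, rewards, cost coordinates and start step of $\mathcal M_\varphi$, but use the action set $\{0,1\}$. During the write phase, the state for cell $p$ displays a fresh uniformly random word $(X_p^1,\dots,X_p^w)$, with the same charges as before. The process then spends one step in a single *blank* state, from which a uniformly random $\ell$ is drawn and displayed. In the next $B$ steps, the agent chooses the bits $Y_p$ freely, with the same replay charges as before.

All charges occur within $2B+2\le3B$ steps, and Eq. (3) still holds. Enlarging $c_1$ if necessary, we again have $2^w\le L\le2^{c_1w}$. The policy that enters and plays $Y=X^\ell$ is $\infty$-admissible and earns $H$.

Assume Eq. (4), and take a controller as in the theorem. It enters with positive probability. For each of the $2^{qrw}$ assignments $\alpha$, the environment displays its encoding with positive probability. Choose a controller node that then has positive probability at the blank state.

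Suppose two assignments $\alpha\ne\alpha'$ receive the same node. Choose $\ell$ at which they differ, and let $X$ and $X'$ be the encodings of their $\ell$-th matrices. After row encoding, these matrices differ in at least $2r$ columns. After column encoding, each such column differs in at least $2q$ entries. By Lemma 1,
$$\|X-X'\|_{\mathcal G}\ge2r\sqrt{2q/3}\ge2r\sqrt{q/3}.$$

Let $Y$ be a replay that has positive probability from the shared node when $\ell$ is drawn. The node and the state determine the law of the future, so $Y$ is reachable after both encodings. Since $\mathcal G=-\mathcal G$, the function $\|\cdot\|_{\mathcal G}$ is a seminorm. Hence one of $\|X-Y\|_{\mathcal G}$ and $\|X'-Y\|_{\mathcal G}$ is at least $r\sqrt{q/3}$. By Eq. (9), this contradicts admissibility with slack $\epsilon H$.

The controller therefore has at least $2^{qrw}\ge L^{qr/c_1}$ nodes. For finite $k$, take $q=1$ and $r=\lfloor(k-1)/192\rfloor\ge k/384$, and let $w$ grow. For $k=\infty$, take $q=q_\epsilon$ and $w=r+1$, and let $r$ grow. In this case, $qr\ge\epsilon^{-2}\log L/(4\cdot10^7c_1)$. Both choices satisfy Eq. (4) and give the stated bound. $\blacksquare$

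### E Proof of Lemma 2

For a history $h$ of length $t$, let $\psi_h=b_0P_{a_0,o_0}\cdots P_{a_{t-1},o_{t-1}}$ be the exact unnormalized belief. The matrices are nonnegative, so induction gives
$$\tilde\psi_h\le\psi_h\le(1+\eta)^t\tilde\psi_h.$$
Thus $\beta_x$ and the true belief agree entrywise within a factor $\Lambda=(1+\eta)^D$. One-step rewards, costs and observation probabilities are nonnegative linear functions of the belief, so they also agree within this factor. In particular, a policy reaches the same histories of length at most $D$ in both models.

*Size.* Each positive entry of $\psi_h$ lies in $[2^{-L(2D+1)},1]$. Away from the root, an entry of $\tilde\psi_h$ therefore has $O(DL/\eta)$ possible values. Each has bit length polynomial in $LH/\epsilon$. The support lies in one of $|A||O|$ sets of size at most $m$. There are thus $(LH/\epsilon)^{O(m)}$ nodes, and a forward search constructs them.

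*Comparison.* Let $\Sigma=W(h_D)/H$ and $\Sigma_\infty=\lim_tW(h_t)/H$. These are random vectors in $[0,1]^n$, with $\Sigma\le\Sigma_\infty\le\Sigma+\xi$. The left side of Eq. (1) equals $H\,\mathbb E_\pi[\Sigma_\infty\mid h_t]$.

Fix a reachable $h$ of length at most $D$. Each coordinate of $\mathbb E_\pi[\Sigma\mid h]$ is a sum of nonnegative terms. Each term is a product of a weight $\omega_\tau$, policy probabilities, at most $D-1$ observation probabilities, and one cost. The vector $\tilde W(h)+J_C^\pi(h)$ is the same sum with rounded beliefs. Corresponding terms agree within a factor $\Lambda^D\le e^{\xi/2}\le1+\xi$. Therefore
$$\bigl\|\tilde W(h)+J_C^\pi(h)-\mathbb E_\pi[\Sigma\mid h]\bigr\|_\infty\le\xi. \tag{10}$$

(i) The same comparison applies to rewards, and truncation at depth $D$ adds an error of at most $\xi$.

(ii) Since $K<k$, admissibility gives $\mathbb E_\pi[\Sigma\mid h_K]\le\hat c/H$ at every reachable $h_K$. Now apply Eq. (10).

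(iii) By Eq. (10), $\mathbb E_\pi[\Sigma\mid h_K]\le\hat c/H+4\xi$ at every reachable $h_K$. For $t\le K$, the same bound holds for $\mathbb E_\pi[\Sigma\mid h_t]$ by the tower property. If $K<t<k$, then $K=D$, so $h_K$ determines $\Sigma$ and the bound holds again. Hence $\mathbb E_\pi[\Sigma_\infty\mid h_t]\le\hat c/H+5\xi$ for all $t<k$, and $5\xi\le\epsilon$. $\blacksquare$

### F Proof of Lemma 3

(i) The initial error is zero because $\Omega_0=0$. Thus $\Phi(h_0,\sigma_0)=2n\exp(-\xi^2M/4)\le\xi/6$.

(ii) Since $2\cosh z\ge e^{|z|}$, an error of magnitude at least $\xi$ in any coordinate gives $\Phi\ge1$.

(iii) Fix a coordinate $i$. Its error changes by $M^{-1}\sum_j\Delta_j$, where
$$\Delta_j=\Omega_{t+1}C_i(\sigma'^{\,j})-\Omega_tC_i(\sigma^j)-\omega_tC_i(\beta_x,a).$$
These variables are independent. Since $\Omega_{t+1}=\Omega_t+\omega_t$, each has mean zero. It is the centered version of a variable in $[0,1]$, so $|\Delta_j|\le1$. An entry is replaced with probability $\omega_t/\Omega_{t+1}$, so
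$$\mathbb E\Delta_j^2\le\Omega_{t+1}^2\,\mathbb E\bigl(C_i(\sigma'^{\,j})-C_i(\sigma^j)\bigr)^2\le\Omega_{t+1}\omega_t\le\omega_t.$$
We have $\lambda/M\le1$, and $e^z\le1+z+z^2$ for $|z|\le1$. Therefore
$$\mathbb E\exp\Bigl(\pm\frac\lambda M\sum_j\Delta_j\Bigr)\le\Bigl(1+\frac{\lambda^2\omega_t}{M^2}\Bigr)^M\le\exp\Bigl(\frac{\lambda^2\omega_t}M\Bigr).$$
Substitute this into Eq. (5) and use $\gamma^{t+1}+\omega_t=\gamma^t$. $\blacksquare$

### G Proof of Lemma 4

We use backward induction on the length of $h$.

At depth $K$, both claims are immediate if $\Phi(h,\sigma)\ge1$. Otherwise, Lemma 3(ii) gives
$$J_C^{\pi'}(h)\le\theta-\tilde W(h)\le\theta+\xi-\widehat W_K(\sigma).$$
The continuation of $\pi'$ is then feasible for the linear program. Hence $\rho(x,\sigma)=0$ and $U(x,\sigma)\ge J_R^{\pi'}(h)$.

At depth $t<K$, let $a$ be any action that $\pi'$ uses at $h$ with positive probability. Every possible $hao$ is reachable under $\pi'$. The induction hypothesis and Lemma 3(iii) give
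$$Q_\rho(x,\sigma,a)\le\max_o\mathbb E_{\sigma'}\Phi(hao,\sigma')\le\Phi(h,\sigma).$$
This proves the first claim.

The second claim is immediate if $\Phi(h,\sigma)>1/3$, because $U\ge0$ and $J_R^{\pi'}\le1$. Otherwise, every such $a$ is allowed in Eq. (7). The induction hypothesis and Lemma 3(iii) then give
$$U(x,\sigma)\ge\omega_tR(\beta_x,a)+\sum_o\tilde P(o\mid x,a)J_R^{\pi'}(hao)-3\Phi(h,\sigma).$$
Average this over $a\sim\pi'(h)$. $\blacksquare$

### H Proof of Lemma 5

*Reward mode is well defined.* Whenever the policy is in reward mode, $\rho\le1/3$ and $\Phi\le1/3$. This holds initially by assumption and Lemma 3(i). Later, the policy stays in reward mode only if $U-3\bar\Phi>0$. Then $U>0$ gives $\rho\le1/3$, and $U\le1$ gives $\Phi<1/3$. In particular, Eq. (7) has an allowed action whenever one is needed.

*Costs.* We claim that, along every reachable history, at each depth $t\le K$,
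$$\rho(x,\sigma)+\Phi(h,\sigma)\le\tfrac23+t\zeta. \tag{11}$$
This was just shown for reward mode. Suppose the next sketch $\sigma^*$ is chosen to minimize $\rho+\bar\Phi$ after action $a$. A minimum is at most an average, so for every observation,
$$\rho(x',\sigma^*)+\Phi(h',\sigma^*)\le\mathbb E_{\sigma'}\bigl[\rho(x',\sigma')+\Phi(h',\sigma')\bigr]+\zeta\le Q_\rho(x,\sigma,a)+\Phi(h,\sigma)+\zeta.$$
At the switching step, the right side is at most $2/3+\zeta$. In safety mode, $Q_\rho(x,\sigma,a)=\rho(x,\sigma)$. Eq. (11) follows by induction.

At depth $K$, we obtain $\rho+\Phi\le2/3+\xi/3<1$. There $\rho\in\{0,1\}$, so $\rho=0$ and the linear program is feasible. Lemma 3(ii) also applies, and gives
$$\tilde W(h)+J_C^\pi(h)\le\tilde W(h)+\theta+\xi-\widehat W_K(\sigma)\le\theta+2\xi.$$

*Reward.* We show by backward induction that, in reward mode at depth $t$,
$$J_R^\pi(h)\ge U(x,\sigma)-3\Phi(h,\sigma)-3(K-t)\zeta. \tag{12}$$
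At depth $K$, we have $J_R^\pi(h)=U(x,\sigma)$.

At depth $t<K$, let $a$ be the action played. Let $\mu_o$ be the maximum of $U-3\bar\Phi$ after observation $o$. By Lemma 3(iii),
$$\mu_o\ge\mathbb E_{\sigma'}U(x^{a,o},\sigma')-3\Phi(h,\sigma)-3\zeta.$$
Moreover,
$$J_R^\pi(hao)\ge\mu_o-3(K-t-1)\zeta.$$
For $\mu_o>0$, this follows from the induction hypothesis and $\Phi\le\bar\Phi$. For $\mu_o\le0$, it holds because rewards are nonnegative.

Average over $o$ and add the immediate reward. Since $a$ attains the maximum in Eq. (7), this proves Eq. (12). Finally, $3K\zeta\le\xi$. $\blacksquare$

### I Proof of Theorem 3

Suppose first that $k\le M$. Give each possible history $h$ of length $K$, with node $x$, the value of $\mathrm{LP}(x,\theta-\tilde W(h))$, or $-\infty$ if it is infeasible. Back these values up the history tree, averaging over observations of positive probability and maximizing over actions. The constraints at distinct leaves involve disjoint parts of the policy. Backward induction therefore finds a policy of largest $J_R$ among those that respect $\theta$, or shows that none exists. In the latter case, Lemma 2(ii) justifies the answer "infeasible". In the former, Lemma 2 gives the required slack and a reward loss of at most $4\xi H$. The time is $(LH/\epsilon)^{O(m)}N^{O(k)}$.

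Now suppose that $k>M$. Any $k$-admissible $\pi'$ respects $\theta$, by Lemma 2(ii). If one exists, Lemmas 3(i) and 4 give $\rho(x_0,\sigma_0)\le\xi/6$. The answer "infeasible" is therefore given only when it is allowed.

Any returned policy $\pi$ is $k$-admissible with slack $\epsilon H$, by Lemmas 5 and 2(iii). For every $k$-admissible $\pi'$, Lemmas 3–5 give
$$J_R^\pi(h_0)\ge J_R^{\pi'}(h_0)-6\Phi(h_0,\sigma_0)-\xi\ge J_R^{\pi'}(h_0)-2\xi.$$
Applying Lemma 2(i) to both policies bounds the reward loss by $6\xi H=\epsilon H$.

There are at most $N^M$ sketches. The linear programs and the backups use exact rational arithmetic. A common denominator for the tables is the product of the denominators of all terminal values, rewards and transition probabilities, raised to a power $O(D)$. Bit lengths are thus polynomial in the table size and $LH/\epsilon$. One execution step scans all sketches and evaluates Eq. (5) to accuracy $\zeta$, with exponents of magnitude $O(M)$. The total time is $(LH/\epsilon)^{O(m)}N^{O(M)}$.

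Since $M=O(\epsilon^{-2}\log(n/\epsilon))$, the two cases give the stated bound. The policy can randomize only between depths $K$ and $D$, and $K=D$ when $k=\infty$. $\blacksquare$
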